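# One Periodic Trajectory Identifies the KdV Equation Unless It Is Finite-Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for partial differential equations learned from one trajectory assume that the candidate terms are linearly independent along that trajectory. Which solutions have this property? We give a complete answer for the periodic Korteweg–de Vries (KdV) equation. A smooth real periodic solution, observed on an arbitrarily small space-time window, singles out KdV among the polynomial evolution equations of all orders and degrees if and only if its Hill operator has infinitely many open gaps. In that case it also singles out KdV among all equations with an entire right-hand side. Equivalently, the finite-gap solutions are the only periodic KdV solutions that obey an algebraic ordinary differential equation in the space variable. No genericity or nonresonance assumption is made. The proof rests on two further results. A solution is analytic in time exactly when its gaps decay like $e^{-cn^3}$. If infinitely many such gaps are open, then the jets of its meromorphic continuation are dense in $\mathbb C^{r+1}$ for every order $r$.

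## 1 Introduction

A common way to learn an evolution equation from data is to regress $u_t$ on a dictionary of terms built from $u,u_x,u_{xx},\dots$. When only one solution is observed, this can succeed only if the terms are linearly independent along that solution. He, Huo, Kang, Mei and Suh [1] impose such an invertibility condition, and show that it fails when the solution also obeys an ordinary differential equation (ODE) in $x$. They examine the exceptional solutions of the advection-diffusion and Burgers equations on the true support, and they point to KdV as a case where the check is difficult. The later consistency theorems in [2, 3] also take nondegeneracy as a hypothesis.

KdV is the standard example of this difficulty. Rudy et al. [4] observed that a single soliton cannot distinguish it from a transport equation. Scholl et al. [5] showed that, in general, uniqueness among polynomial equations amounts to algebraic independence of the derivatives of the solution. Their Jacobian test certifies this for at most two derivatives when there is one space variable. He, Zhao and Zhong [6] studied how much one solution reveals about a linear equation. Boullé et al. [7] proved a zero-one law for analytic systems: if one input identifies the coefficients, then almost every input does. A statement of that kind does not decide the question for a given solution.

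In this paper we determine the exceptional set exactly for periodic KdV, for all dictionaries at once. It is the set of finite-gap solutions.

The result also concerns KdV itself. It is classical that a periodic potential is finite-gap if and only if it solves a stationary equation of the KdV hierarchy [8, 9]. We show that the form of the equation is irrelevant: *any* polynomial or entire ODE that holds on an open space-time set forces the solution to be finite-gap. The passage of time is essential here, since $\cos 2x$ has infinitely many open gaps and solves $u_{xx}=-4u$. To our knowledge this rigidity is new.

Two difficulties have to be overcome. First, the ODE is arbitrary and holds only on a small window, whereas the spectrum is global. We show that the ODE forces analyticity in time at one point, and that this forces the gaps to decay like $e^{-cn^3}$. This step is a nonlinear counterpart of Fabry's gap theorem. Examples of KdV solutions that are not analytic in time appear in [10], and Domrin [11] proved that local holomorphic solutions continue meromorphically in $x$.

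Second, infinitely many gaps can be open and still decay this fast, and their frequencies may satisfy arbitrary rational relations. We treat such solutions by moving far into the complex domain. There one very small gap becomes visible, while the others return almost to their initial state. We use the theta formula of Its and Matveev [12], which McKean and Trubowitz [13] extended to infinite genus, and the slit domains of Marchenko and Ostrovskii [14]. The idea of deducing differential independence from density of jets is Voronin's, who used it for the zeta function [15].

Section 2 sets up the problem and lists the published results that we use. Section 3 states the theorems and Section 4 applies them to PDE identification. Section 5 concludes. The main proofs are in the appendices.

## 2 Problem Setting

Throughout, $u\in C^\infty(\mathbb R^2)$ is a real solution of

$$u_t=-u_{xxx}+6uu_x,\qquad u(x+\pi,t)=u(x,t).\tag{1}$$

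Other periods and other nonzero coefficients reduce to (1) by scaling. The observation window $\Omega\subset\mathbb R^2$ is any nonempty bounded open set. We write $\mathcal J^ru=(u,\partial_xu,\dots,\partial_x^ru)$. The positive constants $c$ and $C$ may depend on $u$ and may change from line to line.

### 2.1 Dictionaries and Identifiability

We say that $u$ *identifies KdV* in a class of functions if the following holds: whenever $F$ belongs to the class and $u_t=F(\mathcal J^ru)$ on $\Omega$ for some $r\ge3$, then

$$F(w_0,\dots,w_r)=-w_3+6w_0w_1.$$

A *dictionary* is a finite list $f_1,\dots,f_K$ of distinct monomials in $w_0,\dots,w_r$. Its Gram matrix has entries $\int_\Omega f_i(\mathcal J^ru)f_j(\mathcal J^ru)\,dx\,dt$. The dictionary of [1] consists of all monomials of degree at most two.

### 2.2 Spectral Gaps

We use the following four known facts.

**(F1) Floquet theory and the Lax pair** [9, 13, 16]. Let $\mathbf M(t,\lambda)$ be the matrix that carries $(\psi,\psi_x)$ from $x=0$ to $x=\pi$ for solutions of $-\psi_{xx}+u\psi=\lambda\psi$. Then $\det\mathbf M=1$ and

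$$\partial_t\mathbf M=[\mathbf V,\mathbf M],\qquad \mathbf V=\begin{pmatrix}-u_x&4\lambda+2u\\(4\lambda+2u)(u-\lambda)-u_{xx}&u_x\end{pmatrix}\Bigg|_{x=0}.\tag{2}$$

In particular $\Delta=\frac12\operatorname{tr}\mathbf M$ does not depend on $t$. For $\lambda=k^2$ with $|k|\ge1$ and bounded real $t$, the quantities $M_{11}$, $kM_{12}$, $M_{21}/k$ and $M_{22}$ are $O(e^{\pi|\operatorname{Im}k|})$.

The spectrum $\{\lambda\in\mathbb R:|\Delta|\le1\}$ is a half-line $[\lambda_0,\infty)$ with gaps $(\lambda_n^-,\lambda_n^+)$ removed, where $\lambda_n^\pm=n^2+O(1)$. Put $\gamma_n=\lambda_n^+-\lambda_n^-$, and define $h_n\ge0$ by

$$\cosh\pi h_n=\max_{[\lambda_n^-,\lambda_n^+]}|\Delta|.$$

Let $E=\{n:\gamma_n>0\}=\{n:h_n>0\}$ be the set of open gaps. The solution is *finite-gap* if $E$ is finite and *infinite-gap* otherwise.

**(F2) Novikov's equation** [8, 9]. If $|E|=g<\infty$, there is a nonzero real polynomial $Q_g$ of degree $g+1$ such that $Q_g(\mathcal J^{2g}u)=0$ on $\mathbb R^2$. Its coefficients depend only on the spectrum.

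**(F3) Finite-gap approximation.** The ratio $\gamma_n/(nh_n)$ is bounded above and below on $E$. If $u$ has mean zero, there are mean-zero finite-gap solutions $u^\nu$ of (1) such that $u^\nu(\cdot,t)\to u(\cdot,t)$ in $L^2(0,\pi)$ for every $t$, and

$$C^{-1}h_n\le h_n^\nu\le Ch_n\quad(n\le\nu),\qquad h_n^\nu=0\quad(n>\nu),$$

with $C$ independent of $\nu$. These solutions are obtained by setting the Birkhoff coordinates [16] of index greater than $\nu$ to zero. The comparisons follow from [17, Lemma 3.1], and the convergence at time $t$ follows from the $L^2$ continuity of the flow [18].

**(F4) The Its–Matveev formula** [12, 14, 19]. Let $u$ be finite-gap with mean zero. The quasimomentum $p$, defined by $\cos\pi p=\Delta(\lambda)$, maps the $\lambda$-plane cut along $(-\infty,\lambda_0]$ and the open gaps conformally onto

$$\Pi=\{\operatorname{Re}p>0\}\setminus\bigcup_{n\in E}S_n,\qquad S_n=[n-ih_n,\,n+ih_n].$$

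At infinity, $p=\sqrt\lambda+O(|\lambda|^{-3/2})$.

Let $V_n$ be the harmonic function in $\Pi$ that vanishes on the imaginary axis and at infinity, is constant on each slit, and for which $-\nabla V_n$ has flux $2\pi$ out of $S_n$ and flux zero out of the other slits. Let $q$ be the holomorphic function in $\Pi$ whose real part vanishes on the imaginary axis and is constant on each slit, with $q=4\lambda^{3/2}+o(1)=4p^3+o(1)$ at infinity. Set

$$B_{nj}=V_n|_{S_j},\qquad\omega_n=2\operatorname{Re}q|_{S_n}.$$

Then $\mathbf B$ is symmetric, and there are real phases $\varphi_j$ such that

$$u=-2\partial_x^2\log\tau,\qquad\tau(x,t)=\Theta\big((i(2jx+\omega_jt+\varphi_j))_{j\in E}\big),\qquad\Theta(\mathbf z)=\sum_{\mathbf m\in\mathbb Z^E}e^{-\mathbf m^T\mathbf B\mathbf m+\mathbf m\cdot\mathbf z}.\tag{3}$$

This is the usual formula, written for the spectral curve viewed as the double of $\Pi$, with the slits as $a$-cycles. The functions $-V_n$ are the real parts of the normalized Abelian integrals, so the Riemann matrix is $-2\mathbf B$. The numbers $2n$ and $\omega_n$ are the $b$-periods of $dp$ and $dq$. The usual additive constant vanishes because $\tau$ is periodic in $x$ and $u$ has mean zero.

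## 3 Recovery Theory for the KdV Equation

### 3.1 The Main Result: Characterization of Identifiability

**Theorem 3.1.** *For every solution $u$ of (1) and every window $\Omega$, the following are equivalent.*

1. *The solution $u$ is infinite-gap.*
2. *For every $r\ge0$, the only entire function $Q$ on $\mathbb C^{r+1}$ with $Q(\mathcal J^ru)=0$ on $\Omega$ is $Q=0$.*
3. *The solution $u$ identifies KdV among entire functions.*
4. *The solution $u$ identifies KdV among polynomials.*
5. *The Gram matrix of every dictionary is positive definite.*

*Proof.* See Section 3.3. □

Identifiability therefore does not depend on the size or position of the window. It is decided by the spectrum of the initial condition. The class in statement 3 includes trigonometric and exponential functions of any derivatives.

### 3.2 Analyticity in Time and Density of Jets

**Theorem 3.2.** *For a solution $u$ of (1), the following are equivalent.*

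*(a) For some $(x_0,t_0)$, the function $t\mapsto\mathcal J^2u(x_0,t)$ is real analytic near $t_0$.*

*(b) There are $c,C>0$ such that $\gamma_n\le Ce^{-cn^3}$ for all $n$.*

*(c) There are $s_0>0$ and a function $\tau$, holomorphic on $\mathcal U=\mathbb C\times\{|\operatorname{Im}t|<s_0\}$ and positive on $\mathbb R^2$, such that $u+2\partial_x^2\log\tau$ is constant.*

*Proof.* Clearly (c) implies (a). Appendix A shows that (a) implies (b), and Appendix B shows that (b) implies (c). □

Statement (c) continues $u$ meromorphically to $\mathcal U$. The next theorem is the central step of the paper.

**Theorem 3.3.** *Suppose that $u$ is infinite-gap and satisfies (b). Let $\tau$ and $\mathcal U$ be as constructed in Appendix B. Then for every $r\ge0$ the set*

$$\{\mathcal J^ru(x,t):(x,t)\in\mathcal U,\ \tau(x,t)\ne0\}$$

*is dense in $\mathbb C^{r+1}$.*

*Proof.* See Appendix C. □

### 3.3 Proof of Theorem 3.1

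**Lemma 3.1.** *Let $v$ be a smooth real solution on $\Omega$ of a polynomial evolution equation $v_t=F(\mathcal J^Pv)$. If $Q(\mathcal J^rv)=0$ on $\Omega$ for some nonzero entire $Q$, then $v$ is real analytic on some open rectangle in $\Omega$.*

*Proof.* By taking real or imaginary parts of the Taylor coefficients, we may assume that $Q$ is real on real arguments. Among all such relations on all nonempty open subsets of $\Omega$, choose one with $r$ minimal.

Suppose that $(\partial_{w_r}^kQ)(\mathcal J^rv)$ vanishes identically on this subset for every $k$. Then $Q(\mathcal J^{r-1}v,\zeta)=0$ for all $\zeta$. This contradicts $Q\ne0$ if $r=0$, and it contradicts minimality if $r\ge1$. After replacing $Q$ by one of its $w_r$-derivatives, we may therefore assume that $(\partial_{w_r}Q)(\mathcal J^rv)\ne0$ at some point.

If $r=0$, then $v$ is constant near that point. Otherwise the implicit function theorem expresses $\partial_x^rv$ near that point as an analytic function of $\mathbf w=\mathcal J^{r-1}v$. By differentiation the same holds for every $x$-derivative of $v$. Hence $\mathbf w_x=A_1(\mathbf w)$ and $\mathbf w_t=A_2(\mathbf w)$ for analytic vector fields $A_1,A_2$. Locally $\mathbf w$ is a composition of their flows, and so it is analytic. □

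*Proof of Theorem 3.1.* Assume statement 1, and suppose that $Q(\mathcal J^ru)=0$ on $\Omega$ with $Q\ne0$ entire. By Lemma 3.1 and Theorem 3.2, conditions (b) and (c) hold. The function $Q(\mathcal J^ru)$ is holomorphic on the connected set $\mathcal U\setminus\{\tau=0\}$ and vanishes on $\Omega$, so it vanishes identically. Theorem 3.3 then gives $Q=0$, a contradiction. Thus 1 implies 2.

Subtracting two candidate equations shows that 2 implies 3, and 3 trivially implies 4. A null vector of a Gram matrix gives a nonzero polynomial that vanishes along $u$ on $\Omega$. This polynomial can be added to the right-hand side of (1), so 4 implies 5. Finally, 5 implies 1 by (F2). □

## 4 Consequences for PDE Identification

### 4.1 The Invertibility Condition

**Example 4.1.** Every smooth periodic initial condition that is not real analytic identifies KdV, since finite-gap potentials are analytic by (F4).

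The same is true of every nonconstant entire initial condition. Indeed, for a finite-gap solution, $\tau(\cdot,0)$ is entire of order at most two, and each of its zeros is a pole of $u(\cdot,0)$. If it has no zeros, it is the exponential of a quadratic polynomial, and then $u(\cdot,0)$ is constant.

In particular, every nonconstant trigonometric polynomial identifies KdV. This includes the cosine used by Zabusky and Kruskal [20].

**Example 4.2.** The invertibility condition of [1] involves only the true support, which here is $\{u_{xxx},uu_x\}$. These two terms are dependent on $\Omega$ exactly when $u$ is stationary.

One direction is immediate from (1). For the other, suppose that $au_{xxx}+buu_x=0$ on $\Omega$ with $(a,b)\neq0$. By Theorem 3.1 the solution is finite-gap, hence analytic, so the relation holds on $\mathbb R^2$. If $a=0$, then $u$ is constant. If $a\ne0$, then $u_t=\kappa uu_x$ for a constant $\kappa$. For $\kappa\ne0$, the only periodic solutions of this equation that stay smooth for all time are constants. In every case $u_t=0$.

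**Example 4.3.** For other equations, infinitely many active modes need not give identifiability. The heat kernel $\theta=\sum_{n\in\mathbb Z}e^{-4n^2t+2inx}$, $t>0$, has every Fourier mode active. Yet $w=(\log\theta)_{xx}$ is a function of $t$ minus a Weierstrass function of $x$, so

$$\partial_x\frac{w_{xxx}+12ww_x}{w_x}=0.$$

Clearing denominators gives a polynomial relation for $\mathcal J^6\theta$.

### 4.2 Signed Support Recovery from Noisy Data

Let $\Omega$ be a rectangle. Suppose that on a uniform $M\times N$ grid we observe values $U_i^n$, equal to $u(X_i,t_n)$ plus i.i.d. centered Gaussian noise. Fix a dictionary that contains $u_{xxx}$ and $uu_x$, and let $\boldsymbol\beta^*$ be the coefficient vector of (1).

Take a smooth compactly supported kernel $\mathcal K$ on $\mathbb R^2$ with integral one, and put $\ell=1/\log\min(M,N)$. Define

$$\widehat u(x,t)=\frac{|\Omega|}{MN\ell^2}\sum_{i,n}U_i^n\,\mathcal K\Big(\frac{x-X_i}{\ell},\frac{t-t_n}{\ell}\Big).$$

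Let $\widehat{\boldsymbol\beta}$ be a least squares fit of $\widehat u_t$ by the functions $f_j(\mathcal J^r\widehat u)$ in $L^2(\Omega')$, where $\Omega'$ is a fixed open rectangle whose closure lies in $\Omega$.

**Corollary 4.1.** *If $u$ is infinite-gap, then $\widehat{\boldsymbol\beta}\to\boldsymbol\beta^*$ in probability as $\min(M,N)\to\infty$. Thresholding $\widehat{\boldsymbol\beta}$ at any fixed level in $(0,1)$ therefore recovers the signed support with probability tending to one.*

*If $u$ has $g<\infty$ open gaps and the dictionary contains the monomials of $Q_g$, then two equations with different signed supports produce the same distribution of data on every grid.*

*Proof.* The mean of $\widehat u$ is a Riemann sum for a mollification of $u$. In $C^r(\overline{\Omega'})$ the error of this sum is $O(\ell^{-C}/\min(M,N))$. The expected squared $H^{r+2}(\Omega')$ norm of the noise term is $O(\ell^{-C}/(MN))$. By Sobolev embedding, $\widehat u\to u$ in $C^r(\overline{\Omega'})$ in probability. Hence the normal equations converge, and their limiting matrix is invertible by Theorem 3.1.

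For the second statement, add large positive and large negative multiples of $Q_g$ to the right-hand side of (1). □

No eigenvalue or incoherence condition is assumed in this corollary.

### 4.3 Closed-Form Solutions and the Modified KdV Equation

**Corollary 4.2.** *Let $u$ be infinite-gap. For all $t$ outside a meagre set, the function $u(\cdot,t)$ satisfies no nontrivial polynomial equation $Q(x,\mathcal J^ru)=0$ on any interval.*

*Proof.* Suppose that $u(\cdot,t)$ satisfies such an equation. By the argument of Lemma 3.1 it is analytic on a subinterval. There its derivatives generate a field of finite transcendence degree over $\mathbb Q$. It therefore satisfies an autonomous equation with integer coefficients on an interval with rational endpoints.

There are countably many such pairs of an equation and an interval. For each pair, the set of times at which the equation holds is closed, and it has empty interior by Theorem 3.1. □

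Elementary, elliptic, finite-genus theta and Painlevé functions are differentially algebraic. This property is preserved by algebraic operations, composition and integration. Hence every periodic KdV solution given by a finite formula of this kind in $x$ is finite-gap, even if the parameters of the formula depend arbitrarily on $t$.

**Corollary 4.3.** *A smooth real periodic solution $v$ of $v_t=-v_{xxx}+6v^2v_x$ identifies this equation among polynomial evolution equations if and only if $v^2+v_x$ is infinite-gap.*

*Proof.* The Miura transform $u=v^2+v_x$ solves KdV. If $u$ is finite-gap, substitution into $Q_g$ gives a nonzero polynomial relation for $v$. Conversely, suppose that $v$ satisfies a polynomial relation on $\Omega$. On the rectangle given by Lemma 3.1, $v$ is analytic and differentially algebraic over $\mathbb R$ with respect to $\partial_x$. The same is then true of $u$, and Theorem 3.1 shows that $u$ is finite-gap. □

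## 5 Conclusion

For periodic KdV, the nondegeneracy hypothesis of single-trajectory recovery theory has an exact spectral meaning: it holds for every dictionary precisely when infinitely many gaps are open.

The result is qualitative, and it gives no lower bound on the smallest eigenvalue of the Gram matrix. It also does not determine the smallest dictionary on which a given finite-gap solution fails. For rapidly decaying solutions on the line, we expect the multi-solitons to be the only exceptions. Our recurrence argument uses the discreteness of the gaps and does not cover that case.

## A Proof of Theorem 3.2: Decay of the Gaps

Assume (a), and translate so that $(x_0,t_0)=(0,0)$. Then $\mathbf V$ is holomorphic in $t$ near a closed disc $|t|\le\delta$. The linear equation (2) continues $\mathbf M$ to this disc. The continuation is entire in $\lambda$ and has the same trace and determinant.

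For $\lambda=k^2$ with $|k|\ge1$, write

$$\begin{pmatrix}M_{11}&kM_{12}\\M_{21}/k&M_{22}\end{pmatrix}=\Delta\mathbf I+\begin{pmatrix}X&Y+Z\\Y-Z&-X\end{pmatrix},\qquad b_\pm=X\mp iY,\qquad b=\max(|b_+|,|b_-|).$$

Since $\det\mathbf M=1$,

$$b_+b_-=Z^2+\Delta^2-1.\tag{4}$$

Thus $|Z|\le b+S$, where $S=|\Delta^2-1|^{1/2}\le Ce^{\pi|k|}$. The same rescaling turns $\mathbf V$ into $4k^3\begin{pmatrix}0&1\\-1&0\end{pmatrix}+O(|k|)$, so (2) gives

$$|\partial_tb_\pm\mp8ik^3b_\pm|\le C|k|\,(b+S),\qquad|t|\le\delta.\tag{5}$$

For real $t$ we have $b\le Ce^{\pi|k|}$ by (F1). On the whole disc, Gronwall's inequality gives $b\le Ce^{C|k|^3}$.

### A.1 A Bound for Complex Time

Let $\mathcal R$ be the closed rhombus with vertices $\pm\delta$ and $\pm i\delta'$, where $\delta'=\delta\tan(\pi/8)$.

Suppose that $|\arg k|=\pi/12$. Each of the two numbers $\kappa=\pm8ik^3$ then makes an angle $\pi/4$ with the real line. So for each of them there is a vertex $t_1\in\{-\delta,\delta\}$ such that

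$$\operatorname{Re}\big(\kappa(t-t_1)\big)\le-\cos(3\pi/8)\,|\kappa|\,|t-t_1|,\qquad t\in\mathcal R.$$

Apply variation of constants to (5) along the segment from $t_1$ to $t$. This yields

$$\sup_{\mathcal R}b\le Ce^{\pi|k|}+C|k|^{-2}\Big(\sup_{\mathcal R}b+S\Big).$$

Hence $\sup_{\mathcal R}b\le Ce^{\pi|k|}$ on the two rays.

For $t\in\mathcal R$, consider $e^{-2\pi k}b_\pm(t,k)$ in the region $|\arg k|\le\pi/12$, $|k|\ge1$. These functions are holomorphic, have order at most $3$, and are bounded on the boundary uniformly in $t$. The opening $\pi/6$ is less than $\pi/3$, so the Phragmén–Lindelöf principle applies. We obtain

$$b(t,k)\le A:=Ce^{2\pi k}\qquad\text{for }t\in\mathcal R\text{ and real }k\ge1.\tag{6}$$

### A.2 Evaluation in a Gap

Let $k=n+O(1/n)$ be such that $k^2$ maximizes $|\Delta|$ on the $n$th gap. Then $S=\sinh\pi h_n$. At $t=0$ the numbers $X,Y,Z$ are real, so (4) gives $b(0)\ge S$.

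For $|s|\le\delta'$ put

$$w(s)=2Ae^{-4k^3(\delta'-|s|)}+S/2,\qquad\Lambda=\max_{|s|\le\delta'}\frac{b(is)}{w(s)}.$$

Then $w(s_1)\le w(s)e^{4k^3|s-s_1|}$ and $b(is)+S\le(\Lambda+2)w(s)$.

Integrate (5) along the imaginary axis, starting from $-i\delta'$ for $b_+$ and from $i\delta'$ for $b_-$. In both cases the kernel is $e^{-8k^3|s-s_1|}$. Using (6) at the starting point, we get

$$b(is)\le\tfrac12w(s)+Ck^{-2}(\Lambda+2)w(s).$$

Therefore $\Lambda\le1$ for large $n$. At $s=0$ this reads $S\le2Ae^{-4\delta'k^3}+S/2$. It follows that

$$h_n\le Ce^{-cn^3},\tag{7}$$

which is equivalent to (b) by (F3). □

## B Proof of Theorem 3.2: The Theta Representation

Assume (7). If $u$ has mean $\bar u$, then $u(x,t)=\bar u+\tilde u(x+6\bar ut,t)$, where $\tilde u$ is a mean-zero solution with the same gap lengths. This change of variables preserves $\mathcal U$ and the conclusions of Theorems 3.2 and 3.3. In Appendices B and C we therefore assume $\bar u=0$.

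All indices range over $E$. Sums over $\mathbf m$ run over finitely supported integer vectors.

### B.1 Estimates for the Period Matrix

**Lemma B.1.** *Let $\Pi$ have finitely many slits. Let $f$ be real, continuous on the closed right half-plane and harmonic in $\Pi$. Suppose that $f$ vanishes on the imaginary axis and at infinity, and has zero flux around each slit. Then*

$$\sup|f|\le\sum_j\operatorname{osc}_{S_j}f.$$

*Proof.* Suppose that $\sup f$ exceeds the sum. Then $f$ has a regular value $a\in(0,\sup f)$ outside all the intervals $f(S_j)$. The set $\{f>a\}$ is nonempty and bounded. Its boundary is smooth and lies in $\Pi$, and the outward flux of $\nabla f$ through it is strictly negative. But this flux equals the sum of the fluxes around the enclosed slits, which is zero. The same argument applies to $-f$. □

**Proposition B.1.** *There are a real symmetric matrix $\mathbf B=(B_{jl})_{j,l\in E}$, with diagonal entries $D_j=B_{jj}$, and real numbers $\omega_j,\varphi_j$, such that*

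$$D_j\ge cj^3,\qquad\mathbf m^T\mathbf B\mathbf m\ge c\sum_jD_jm_j^2,\tag{8}$$

$$B_{jl}=\log\Big|\frac{j+l}{j-l}\Big|+O\big(\max(j,l)^{-2}\big)\quad(j\ne l),\qquad\omega_j=8j^3+O(1).\tag{9}$$

*The inequality in (8) holds for all finitely supported real vectors. Formula (3) holds on $\mathbb R^2$, and $\tau\ge c>0$ there.*

*Proof.* We first prove the estimates for the approximations $u^\nu$ of (F3), uniformly in $\nu$. These satisfy (7) uniformly, and we drop the superscript.

Let $G_n$ be the potential of the arcsine probability measure on $S_n$ for the Green kernel $g(p,p')=\log|(p+\overline{p'})/(p-p')|$. For $p\in S_l$ and $p'\in S_n$,

$$g(p,p')=\tfrac12\log\frac{(l+n)^2+d^2}{(l-n)^2+d^2},\qquad d=\operatorname{Im}(p-p').$$

The logarithmic capacity of $S_n$ is $h_n/2$. Hence

$$G_n=\log\frac{4n}{h_n}+O(h_n^2)\ \text{ on }S_n,\qquad G_n=\log\Big|\frac{l+n}{l-n}\Big|+O\Big(\frac{h_l^2+h_n^2}{(l-n)^2}\Big)\ \text{ on }S_l\quad(l\ne n).$$

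By (7), these error terms sum to $O(n^{-2})$. Lemma B.1 gives $V_n-G_n=O(n^{-2})$. Together with the symmetry of $\mathbf B$, this proves the first part of (9). It also gives $D_n=\log(4n/h_n)+O(1)$.

The function $\operatorname{Re}(q-4p^3)$ satisfies the hypotheses of Lemma B.1 as well. Its oscillation on $S_l$ is $12lh_l^2$. Evaluating it at $p=j$ proves the second part of (9).

Next let $V=\sum_jm_jV_j$. Green's formula gives $2\pi\,\mathbf m^T\mathbf B\mathbf m=\int_\Pi|\nabla V|^2$. For $0<\rho<\frac12$, the curve at distance $\rho$ from $S_j$ has length $4h_j+2\pi\rho$ and carries a flux of size $2\pi|m_j|$. These curves are disjoint for different $j$. Apply Cauchy–Schwarz on each curve and integrate in $\rho$ to obtain

$$\mathbf m^T\mathbf B\mathbf m\ge\sum_jm_j^2\log\Big(1+\frac{\pi}{4h_j}\Big).$$

By (7) and the formula for $D_j$, this logarithm is at least $cj^3$ and at least $cD_j$. This proves (8).

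For real $\boldsymbol\theta$, Poisson summation gives

$$\Theta(i\boldsymbol\theta)=c_{\mathbf B}\,e^{-\boldsymbol\theta^T\mathbf B^{-1}\boldsymbol\theta/4}\sum_{\mathbf m}e^{-\pi^2\mathbf m^T\mathbf B^{-1}\mathbf m}\cosh(\pi\mathbf m^T\mathbf B^{-1}\boldsymbol\theta)\ge e^{-\boldsymbol\theta^T\mathbf B^{-1}\boldsymbol\theta/4}\,\Theta(0),$$

with $c_{\mathbf B}>0$. We have $\Theta(0)\ge1$, and by periodicity we may take $|\theta_j|\le\pi$. Then (8) gives $\boldsymbol\theta^T\mathbf B^{-1}\boldsymbol\theta\le C\sum_jj^{-3}$. Hence $\tau^\nu\ge c$ on $\mathbb R^2$.

Finally, each $D_j^\nu$ is bounded in $\nu$, because $h_j^\nu\ge h_j/C$. Pass to a subsequence along which every $B_{jl}^\nu$, every $\omega_j^\nu$ and every $\varphi_j^\nu\in[0,2\pi]$ converges. The estimates pass to the limit. For real $t$ and $|x|\le R$, the terms of $\tau^\nu$ are dominated by the summable family $\prod_j\exp(-cj^3m_j^2+2Rj|m_j|)$. So $\tau^\nu(\cdot,t)\to\tau(\cdot,t)$ locally uniformly in $\mathbb C$. By (F3), formula (3) holds for $u$. □

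### B.2 Convergence in the Complex Domain

Define

$$R_{jl}=B_{jl}-2j/l\quad(l\ne j),\qquad R_{jj}=-2.$$

The logarithm in (9) is $O(l/j)$ for $l\le j/2$. It is at most $\log(3j/|j-l|)$ for $j/2<l<2j$. It equals $2j/l+O(j^3/l^3)$ for $l\ge2j$. Summing over these three ranges gives

$$\sum_{l\ne j}|B_{jl}|\,(j/l)^{1/2}\le C_1j,\qquad\sum_{l\ne j}|B_{jl}|\,l^{-3/2}\le Cj^{-1/2},\qquad\sum_l|R_{jl}|\le Cj\log2j.\tag{10}$$

We also have $|B_{jl}|\le C\log2j$ for all $l\ne j$.

Call a family of vectors $\mathbf z\in\mathbb C^E$ *tame* if two conditions hold. First, each $\operatorname{Re}z_j$ is bounded over the family. Second, there is one $J$ such that all members satisfy

$$|\operatorname{Re}z_j|\le D_j-j^{5/4}\qquad(j>J).$$

**Lemma B.2.** *There are $c_2,C_2>0$ such that for every $J$,*

$$\mathbf m^T\mathbf B\mathbf m\ge c_2\sum_{j\le J}D_jm_j^2+\sum_{j>J}(D_j-C_2j)m_j^2.\tag{11}$$

*On a tame family, the terms of $\Theta(\mathbf z)$ have a common summable majorant.*

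*Proof.* Split $\mathbf m=\mathbf m'+\mathbf m''$ at the index $J$. For every $\epsilon>0$,

$$2|m_jm_l|\le\epsilon\,m_j^2(j/l)^{1/2}+\epsilon^{-1}m_l^2(l/j)^{1/2}.$$

With $\epsilon=1$, (10) bounds the off-diagonal part of $\mathbf m''^T\mathbf B\mathbf m''$ by $C_1\sum_{j>J}jm_j^2$. For general $\epsilon$, it gives

$$2|\mathbf m'^T\mathbf B\mathbf m''|\le\epsilon C_1\sum_{j\le J}jm_j^2+\epsilon^{-1}C_1\sum_{j>J}jm_j^2.$$

Apply (8) to $\mathbf m'$ and fix $\epsilon$ small. This proves (11).

Given a tame family, enlarge $J$ so that $j^{5/4}\ge2C_2j$ for $j>J$. Since $|m_j|\le m_j^2$ for integers, (11) bounds the modulus of the term indexed by $\mathbf m$ by

$$\prod_{j\le J}e^{-c_2D_jm_j^2+C|m_j|}\prod_{j>J}e^{-j^{5/4}m_j^2/2}.\tag{12}$$

This is summable over $\mathbf m$. □

By (8) and (9) we can fix $s_0>0$ such that

$$|\omega_j|s_0\le D_j/2\quad\text{for all }j.\tag{13}$$

As $(x,t)$ ranges over a compact subset of $\mathcal U$, the arguments of $\Theta$ in (3) form a tame family. Hence $\tau$ is holomorphic on $\mathcal U$, which proves (c). □

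## C Proof of Theorem 3.3

Now $E$ is infinite. Reindexing the absolutely convergent series shows that, for every finitely supported integer vector $\boldsymbol\mu$,

$$\Theta(\mathbf z+2\mathbf B\boldsymbol\mu)=e^{\boldsymbol\mu^T\mathbf B\boldsymbol\mu+\boldsymbol\mu\cdot\mathbf z}\,\Theta(\mathbf z).\tag{14}$$

We use this identity to reduce the argument of $\Theta$ after a large imaginary shift of $x$. The aim is to bring one coordinate to the edge $\operatorname{Re}z_n\approx D_n$ while the other coordinates stay tame.

### C.1 Frequencies in the Imaginary Direction

**Lemma C.1.** *There is a real sequence $(\alpha_j)$ such that*

$$\sum_lB_{jl}\alpha_l=j,\qquad D_j\alpha_j=j+O(j^{-1/2}).$$

*Proof.* Let $\alpha_j^0=j/D_j=O(j^{-2})$ and $\rho_j=\sum_{l\ne j}B_{jl}\alpha_l^0$. By (10), $\rho_j=O(j^{-1/2})$, so $\sum_j\rho_j^2/D_j<\infty$.

By (8) and (10), the form $\mathbf B$ is bounded and coercive on the Hilbert space with squared norm $\sum_jD_ja_j^2$. Hence there is $\mathbf a$ in this space with $\mathbf B\mathbf a=\boldsymbol\rho$. In particular $a_j=O(j^{-3/2})$.

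Put $\boldsymbol\alpha=\boldsymbol\alpha^0-\mathbf a$. The first identity holds by construction. Since $\alpha_l=O(l^{-3/2})$, the second follows from the first and (10). □

Introduce

$$\sigma_j=\frac{\omega_j}{2D_j},\qquad\delta_j=\frac{j^{5/4}}{D_j}=O(j^{-7/4}),\qquad\eta_j(Y,s)=\alpha_jY-\sigma_js.$$

By (13), $|\sigma_j|s_0\le\frac14$. For large $j$ put $v_j=\sigma_j/\alpha_j$, so that $v_j=4j^2+O(j^{1/2})$. Fix $j_0$ such that for $l>j>j_0$,

$$\delta_j\le\tfrac18,\qquad\omega_j\ge j^3,\qquad D_j\alpha_j\ge j/2,\qquad3j^2\le v_j\le5j^2,\qquad v_l-v_j\ge3(l^2-j^2).\tag{15}$$

The numbers $\alpha_j$ are positive for $j>j_0$ and tend to zero. Therefore the set

$$\mathcal N=\{n\in E:\ n>j_0,\ \alpha_j\le\alpha_n\text{ for all }j>n\}$$

is infinite. We write $\|a\|$ for the distance from $a$ to $\mathbb Z$.

### C.2 A Recurrence Lemma

**Lemma C.2.** *Let $s_*\in(0,s_0)$. Along an infinite subset of $\mathcal N$ there are points $(Y_n,s_n)$ such that*

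*(i) $s_n\to s_*$, and $\|\alpha_jY_n\|\to0$ for each fixed $j$;*

*(ii) $\eta_n(Y_n,s_n)=\frac12$;*

*(iii) $\|\eta_j(Y_n,s_n)-\frac12\|\ge\delta_j$ for $j_0<j<n$.*

*Proof.* Fix $\epsilon\in(0,\frac18)$ so small that $I=[s_*-\epsilon,s_*+\epsilon]$ lies in $(0,s_0)$. We show that for every large $n\in\mathcal N$ there is a point $(Y,s)$ that satisfies (ii), (iii) and

$$|s-s_*|\le2\epsilon,\qquad\|\alpha_jY\|<\epsilon\quad(j\le1/\epsilon).$$

Letting $\epsilon\to0$ along a diagonal sequence then proves the lemma.

*Step 1: choice of an imaginary time.* For $j>j_0$ and any real $a$, the set of $s\in I$ with $\|a-\sigma_js-\frac12\|\le2\delta_j$ has measure at most $4\delta_j/\sigma_j\le8j^{-7/4}$. Choose $j_1>\max(j_0,1/\epsilon)$ such that $\sum_{j>j_1}8j^{-7/4}\le|I|/2$.

Let $H$ be the closure of $\{Y\boldsymbol\alpha\bmod1:Y\in\mathbb R\}$ in the compact group $(\mathbb R/\mathbb Z)^E$, with its Haar probability measure. The set

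$$O=\{\mathbf a\in H:\|a_j\|<\epsilon\text{ for }j\le j_1\}$$

is open and contains $0$, so it has some measure $2\varrho>0$. By Fubini's theorem there is $\bar s\in I$ for which the set of $\mathbf a\in O$ satisfying

$$\|a_j-\sigma_j\bar s-\tfrac12\|>2\delta_j\tag{16}$$

for all $j>j_1$ has measure at least $\varrho$.

*Step 2: the indices up to a fixed bound.* Choose $j_2>j_1$ with $\sum_{j>j_2}2\delta_j<\varrho/4$. Let $O'\subset O$ be the open set on which (16) holds for $j_1<j\le j_2$. Its measure is at least $\varrho$.

The translation flow on $H$ is uniquely ergodic. Hence, in every sufficiently long interval, wherever it is located, the proportion of $Y$ with $Y\boldsymbol\alpha\in O'$ is at least $\varrho/2$.

Condition (ii) defines the line

$$Y=\frac1{2\alpha_n}+v_ns.\tag{17}$$

Parametrize this line by $Y$. Let $W_n$ be the $Y$-interval of length $L=n^{7/4}$ whose left endpoint corresponds to $s=\bar s$. On $W_n$ we have $|s-\bar s|\le n^{-1/4}$.

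For large $n$, it follows that a subset of $W_n$ of measure at least $\varrho L/2$ satisfies $\|\alpha_jY\|<\epsilon$ for $j\le j_1$ and satisfies (iii) for $j_1<j\le j_2$. On this subset (iii) also holds for $j_0<j\le j_1$, because there $\|\eta_j\|\le\epsilon+\frac14<\frac38$.

*Step 3: the indices $j_2<j<n$.* Along the line (17), $\eta_j$ is an affine function of $Y$. By (15) its slope satisfies

$$d_j:=\alpha_j\Big(1-\frac{v_j}{v_n}\Big)\ge\frac35\,\alpha_j\,\frac{n-j}{n}.$$

The part of $W_n$ on which (iii) fails for this $j$ has measure at most $(d_jL+2)\,2\delta_j/d_j$. Since $\delta_j/\alpha_j\le2j^{1/4}$, the total measure excluded by these indices is at most

$$\frac{\varrho L}4+Cn^{5/4}\sum_{j<n}\frac1{n-j}\le\frac{\varrho L}4+Cn^{5/4}\log n.$$

For large $n$ this is less than $\varrho L/2$. So some point from Step 2 satisfies all the requirements. □

### C.3 Changing a Single Derivative

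**Proposition C.1.** *Let $r\ge0$ and $\zeta\in\mathbb C\setminus\{0\}$. Let $x_*\in\mathbb C$ and $s_*\in(0,s_0)$ satisfy $\tau(x_*,is_*)\ne0$. Then*

$$\mathcal J^ru(x_*,is_*)+(0,\dots,0,-2\zeta)$$

*is a limit of values $\mathcal J^ru(x,is)$ with $x\in\mathbb C$, $s\in(0,s_0)$ and $\tau(x,is)\ne0$.*

*Proof.* Take $(Y_n,s_n)$ from Lemma C.2, with $n$ large, and write $\eta_j=\eta_j(Y_n,s_n)$. The objects defined below depend on $n$. The constants may depend on $r,\zeta,x_*,s_*$, but not on $n$ or $j$.

*Step 1: reduction of the argument.* For $j>n$ we have $\alpha_j\le\alpha_n$ and $j^2-n^2\ge j^2/(n+1)$. So (15) and (17) give

$$2D_j\eta_j=D_j\frac{\alpha_j}{\alpha_n}-2D_j\alpha_j(v_j-v_n)s_n\le D_j-\frac{3s_nj^3}{n+1}.\tag{18}$$

Let $\mu_j$ be an integer nearest to $\eta_j$ for $j<n$, and let $\mu_j=0$ for $j\ge n$. Put

$$\xi_j=\alpha_jY_n-\mu_j,\qquad y=Y_n-2\sum_l\xi_l/l.$$

The series converges because $\alpha_l=O(l^{-2})$. We have $|\xi_j|\le\frac34$ for all $j$; for $j\ge n$ this follows from (ii), (18) and $\xi_j>0$. By (i), $\xi_j\to0$ for each fixed $j$. Hence (10) and dominated convergence give

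$$|(\mathbf R\boldsymbol\xi)_j|\le Cj\log2j,\qquad(\mathbf R\boldsymbol\xi)_j\to0\ \text{ for each fixed }j.\tag{19}$$

Lemma C.1 and the definition of $\mathbf R$ yield

$$jY_n-(\mathbf B\boldsymbol\mu)_j=(\mathbf B\boldsymbol\xi)_j=D_j\xi_j+2j\sum_l\xi_l/l+(\mathbf R\boldsymbol\xi)_j.$$

Let $s'\in(0,s_0)$. By this identity and (14), $\tau(x-iy,is')$ equals the exponential of an affine function of $x$ times

$$T_n(x)=\Theta\big((2ijx+i\varphi_j+b_j)_j\big),\qquad b_j=2D_j\xi_j-\omega_js'+2(\mathbf R\boldsymbol\xi)_j.$$

In particular,

$$u(x-iy,is')=-2\partial_x^2\log T_n(x).\tag{20}$$

*Step 2: tuning the index $n$.* By (ii),

$$b_n=D_n+2(\mathbf R\boldsymbol\xi)_n-\omega_n(s'-s_n).$$

Put $\varepsilon_n=e^{i\varphi_n+b_n-D_n}$. We choose $s'$ and a point $x_n\in x_*+[0,\pi/n]$ such that

$$\varepsilon_ne^{2inx_n}=\zeta\,(2in)^{-r-2}.\tag{21}$$

Matching moduli determines $s'$, and matching arguments then determines $x_n$. It follows that $b_n=D_n+O(n)$. By (19), $s'-s_n=O(n^{-2}\log n)$. Thus $s'\to s_*$, and $s'\in(0,s_0)$ for large $n$.

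*Step 3: the other indices.* For $j_0<j<n$, condition (iii) gives $|2D_j\xi_j-\omega_js_n|\le D_j-2j^{5/4}$. Replacing $s_n$ by $s'$ changes this quantity by at most $Cj^3n^{-2}\log n\le Cj\log2j$.

For $j>n$ the change is at most $s_nj^3/(n+1)$ once $n$ is large. Using (18), (13) and $\xi_j>0$, we find

$$-D_j/2\le2D_j\xi_j-\omega_js'\le D_j-2s_nj^2.$$

Combining both ranges with (19) gives

$$|b_j|\le D_j-2j^{5/4}+Cj\log2j\quad(j>j_0,\ j\ne n),\qquad b_j\to-\omega_js_*\ \text{ for each fixed }j.\tag{22}$$

*Step 4: passage to the limit.* Split the series for $T_n$ according to whether $m_n=0$, $m_n=1$, or neither:

$$T_n(x)=P_{n,0}(x)+\varepsilon_ne^{2inx}P_{n,1}(x)+e_n(x),$$

where

$$P_{n,a}(x)=\sum_{\mathbf m:\,m_n=0}\exp\Big(-\mathbf m^T\mathbf B\mathbf m+\sum_{j\ne n}m_j\,(2ijx+i\varphi_j+b_j-2aB_{nj})\Big).$$

Let $x$ range over a compact set, and let $a\in\{0,1\}$. By (22) and $|B_{nj}|\le C\log2j$, the vectors in these exponents, with $n$th coordinate set to zero, form a tame family. Moreover $B_{nj}\to0$ for each fixed $j$. Lemma B.2 and dominated convergence give

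$$P_{n,0}\to\tau(\cdot,is_*),\qquad P_{n,1}\to\tau(\cdot,is_*)\qquad\text{locally uniformly in }\mathbb C.$$

To bound $e_n$, use (11) and the factors in (12) for $j\ne n$. The real part of the $n$th coordinate is $D_n+O(n)$, and $a^2-a\ge a^2/2$ for every integer $a\notin\{0,1\}$. Therefore, locally uniformly in $x$,

$$|e_n(x)|\le C\sum_{a\ne0,1}e^{-(D_n-C_2n)a^2+aD_n+Cn|a|}\le C\sum_{a\ne0}e^{-(D_n/2-Cn)a^2}\longrightarrow0.$$

On a fixed small disc around $x_*$ we can now write

$$T_n=(P_{n,0}+e_n)(1+F_n),\qquad F_n(x)=\varepsilon_ne^{2inx}g_n(x),$$

where $g_n=P_{n,1}/(P_{n,0}+e_n)$ is holomorphic and tends to $1$ uniformly. By (21), Leibniz's rule and Cauchy's estimates,

$$F_n^{(k)}(x_n)\to0\quad(0\le k\le r+1),\qquad F_n^{(r+2)}(x_n)\to\zeta.$$

Hence $T_n(x_n)\ne0$ for large $n$, and the derivatives of $\log(1+F_n)$ at $x_n$ have the same limits. The derivatives of $\log(P_{n,0}+e_n)$ at $x_n$ tend to those of $\log\tau(\cdot,is_*)$ at $x_*$. By (20),

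$$\mathcal J^ru(x_n-iy,is')\longrightarrow\mathcal J^ru(x_*,is_*)+(0,\dots,0,-2\zeta).\qquad\square$$

### C.4 Final Step of the Proof

Let $A_r\subset\mathbb C^{r+1}$ be the closure of the set of values $\mathcal J^ru(x,is)$ with $x\in\mathbb C$, $0<s<s_0$ and $\tau(x,is)\ne0$. This set is nonempty because $\tau(0,0)>0$.

Since $A_r$ is closed, Proposition C.1 gives $A_0=\mathbb C$ and $A_r\supset A_{r-1}\times\mathbb C$ for $r\ge1$. By induction, $A_r=\mathbb C^{r+1}$ for every $r$. □
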